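# Lossless dimension reduction under the balanced rate: how much ellipticity is necessary?

Claude

*Autonomous unpublished manuscript*

## Abstract

Discriminant analysis of high-dimensional data usually begins by projecting the $p$ predictors onto a few directions. For heavy-tailed data this step is justified by an elliptical model, in which $K-1$ directions retain the lowest balanced rate for $K$ classes. We ask which noise distributions allow a lossless reduction when more directions and arbitrary nonlinear rules are permitted. Suppose that the classes are translates of a positive analytic density vanishing at infinity, and that $K-1+t\le p-2$ directions suffice wherever the class centres lie. We prove that the density is elliptical, with a single decreasing link, apart from at most $\psi_K(t)$ coordinates. We determine the best function $\psi_K$ for every $K$ and $t$. It equals $t$ for small $t$ and grows like $t^2/(2K^2)$. In particular, the elliptical model is the only one in which $K-1$ directions suffice. Noise with no elliptical coordinate can require as few as about $K\sqrt{2p}$ directions, but no fewer. These results assume no moments, symmetry or unimodality.

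**Keywords:** balanced rate, characterization, dimension reduction, discriminant analysis, elliptical distribution, heavy-tailedness

## 1 Introduction

Diagnostic studies based on gene expression or imaging record thousands of measurements per patient. Most discriminant methods replace these measurements by a few linear combinations, which can then be plotted and classified. For normal classes with a common covariance, Fisher's $K-1$ directions lose nothing. Medical data often have heavier tails than the normal, so it matters how far this guarantee extends.

The standard extension is to elliptical distributions; see Wakaki (1994), Cai and Liu (2011), Zhuang and Feng (2025) and Feng (2026). Huang, Mai and Zeng (2026) state it as a property of a subspace. In their elliptically contoured discriminant analysis (EDA) model, the classes share a scatter matrix and a monotone link function. Their Theorem 1 and Lemma 1 show that a subspace of dimension at most $K-1$ retains the lowest balanced rate, whatever the link and the class centres. Their classifier, SODA, estimates this subspace.

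Heavy tails alone do not produce such a subspace. Noise with independent $t$ coordinates has the same marginals as multivariate $t$ noise, yet it can require all $p$ directions (Section 5.1). This raises a converse question. If a few directions always suffice for the balanced rate, what must the noise look like? The directions may depend on the centres in any way, there may be more than $K-1$ of them, and the rule applied to them may be nonlinear.

This paper answers the question for analytic densities. If $t$ directions beyond the usual $K-1$ always suffice, then in suitable coordinates the density is $g\{\|y\|^2+h(u)\}$, with $g$ decreasing. The dimension of $u$ is bounded by an explicit function of $K$ and $t$ that does not involve $p$, and the bound is attained for every $K$ and $t$. One might expect each non-elliptical coordinate to cost one extra direction. For two classes this is true when $t\le3$ and false from $t=4$ on.

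Several lines of earlier work are related. Cook and Yin (2001) introduced subspaces that preserve a Bayes rule. Characterizations of location families through sufficiency (Ferguson, 1962; Kagan et al., 1973) use the whole likelihood ratio. They do not cover even the multivariate $t$ model, where no proper subspace is sufficient. Here only the set on which the ratio equals one is constrained, and the link $g$ has to be constructed. Eaton (1986) characterized spherical laws by conditional expectations. Blaschke (1916) and Day (1947) characterized ellipsoids by flat shadow boundaries and flat bisectors, and the case $t=0$ below is the analogue of their theorems for densities. We know of no earlier result for $t>0$, where the decision boundaries are curved. The threshold $t=4$ reflects the theory of forms with vanishing Hessian, due to Gordan and Noether (1876) and Perazzo; see Gondim and Russo (2015).

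## 2 Background

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf e_i$ for the $i$th unit vector and $\mathbf 1$ for a vector of ones. The derivative in direction $v$ is $\partial_v$, and $\nabla^2$ is the Hessian. A quadratic form is *definite* if it is positive or negative definite. Throughout, $2\le K\le p$ and
$$q=K-1,\qquad \kappa=q(q+3)/2 .$$

### 2.2 Partially elliptical distributions

Consider densities that can be written, in some affine coordinates $(y,u)\in\mathbb R^{p-e}\times\mathbb R^e$, as
$$f=g\{\|y\|^2+h(u)\},\qquad g\text{ strictly decreasing}. \tag{1}$$
The function $h$ is arbitrary. The *non-elliptical dimension* $e(f)$ is the smallest $e$ for which (1) holds. Every positive density has such a form with $e=p$, and $e(f)=0$ means that $f$ is elliptical with a strictly decreasing link. With an exponential link, (1) is the model of non-Gaussian component analysis (Blanchard et al., 2006).

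## 3 Probabilistic Model and Dimension-Reduction Subspace

Let the predictor $X\in\mathbb R^p$ have density $f_k(x)=f(x-\mu_k)$ in class $Y=k$, for $k=1,\dots,K$. The balanced rate of a rule $r:\mathbb R^p\to\{1,\dots,K\}$ is
$$R(r)=\frac1K\sum_{k=1}^K\Pr\{r(X)\ne k\mid Y=k\}=1-\frac1K\int f_{r(x)}(x)\,dx .$$
Hence a rule minimizes $R$ exactly when it selects a largest $f_k(x)$ for almost every $x$.

We call $\mathcal S\subseteq\mathbb R^p$ a *dimension-reduction subspace* for $(\mu_1,\dots,\mu_K)$ if some optimal rule depends on $x$ only through its orthogonal projection onto $\mathcal S$. Let $d_K(f)$ be the smallest $d$ such that every configuration of $K$ centres has such a subspace of dimension at most $d$. The number of *extra directions* is
$$t_K(f)=d_K(f)-(K-1).$$
The reduction of Huang et al. (2026) extends directly to (1).

**Proposition 1:** For every positive density, $t_K(f)\le e(f)$.

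Indeed, let $\mu_k$ have components $(y_k,u_k)$. An optimal rule minimizes $\|y-y_k\|^2+h(u-u_k)$ over $k$. The term $\|y\|^2$ cancels, so the rule needs only $u$ and the $K-1$ numbers $(y_k-y_1)^\top y$.

## 4 Theory

The converse requires one assumption.

**(A)** The density $f$ is positive and real analytic on $\mathbb R^p$, and $f(x)\to0$ as $\|x\|\to\infty$.

This covers the multivariate $t$ with any degrees of freedom, the skew-normal, and their finite mixtures. It also covers every distribution once an independent, nondegenerate normal measurement error of any size is added.

For integers $t\ge0$, define the strictly increasing function
$$\psi_K(t)=t+\binom{j_K(t)+1}{2},\qquad j_K(t)=\max\Big\{0,\Big\lfloor\frac{t-\kappa}{K}\Big\rfloor\Big\}.$$

**Theorem 1:** Under Assumption (A), suppose that $d_K(f)\le p-2$. Then $t_K(f)\ge0$ and
$$t_K(f)\le e(f)\le\psi_K\{t_K(f)\}.$$

Theorem 2 below shows that neither inequality can be improved. Table 1 gives some values of the upper bound. Proofs are in the Supplementary Materials.

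**Table 1** The largest non-elliptical dimension $\psi_K(t)$ compatible with $t$ extra directions.

| $t$ | 0 | 1 | 2 | 3 | 4 | 6 | 8 | 10 | 20 | 50 |
|---|---|---|---|---|---|---|---|---|---|---|
| $K=2$ | 0 | 1 | 2 | 3 | 5 | 9 | 14 | 20 | 65 | 350 |
| $K=3$ | 0 | 1 | 2 | 3 | 4 | 6 | 9 | 11 | 35 | 170 |
| $K=4$ | 0 | 1 | 2 | 3 | 4 | 6 | 8 | 10 | 23 | 105 |

The two bounds coincide for $t<\kappa+K$, which gives an exact characterization.

**Corollary 1:** Assume (A), and let $0\le t<\kappa+K$ and $p\ge K+t+1$. Then $d_K(f)=K-1+t$ if and only if $e(f)=t$. In particular, when $p\ge K+1$, every configuration has a dimension-reduction subspace of dimension $K-1$ if and only if the EDA model holds.

In the definition of $d_K(f)$, each configuration may use a different subspace. Theorem 1 implies that one fixed subspace can supply everything that Fisher's directions miss.

**Corollary 2:** Under the conditions of Theorem 1, suppose that $f$ has a finite covariance matrix $\Sigma$. There is a subspace $\mathcal E$, depending only on $f$, with $\dim\mathcal E\le\psi_K\{t_K(f)\}$, such that
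$$\mathcal E+\operatorname{span}\{\Sigma^{-1}(\mu_k-\mu_1):k=2,\dots,K'\}$$
is a dimension-reduction subspace for every number of classes $K'$ and all centres.

The second summand is the subspace targeted by SODA. The first is a feature of the noise alone, so with imbalanced data it is determined by the distribution of the majority class.

## 5 Examples

### 5.1 Independent heavy-tailed coordinates

**Proposition 2:** Let $p\ge3$, and let $f(x)=\prod_i f_0(x_i)$ satisfy (A), where $f_0$ is even and not normal. Then $d_K(f)=p$.

The same $t$ marginals are therefore compatible with $d_K(f)=K-1$ and with $d_K(f)=p$. Marginal kurtosis cannot tell whether a lossless projection exists.

### 5.2 Extremal densities

**Theorem 2:** Let $K\ge2$, $t\ge0$ and $p\ge\max\{\psi_K(t),K+t+1\}$. Among the densities satisfying (A) with $t_K(f)=t$, there is one with $e(f)=t$ and one with $e(f)=\psi_K(t)$.

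Both examples have polynomial tails and the form $f\propto(1+H)^{-p}$. The first has
$$H(y,w)=\|y\|^2+\sum_{i=1}^t w_i^4. \tag{2}$$
It serves for both claims when $j=j_K(t)$ is zero. For $j\ge1$, the second has
$$H(y,u,Z,w)=\|y\|^2+\|u\|^2+\|Z-uu^\top\|_F^2+\sum_{i=1}^{l}w_i^4 . \tag{3}$$
Here $u\in\mathbb R^m$ with $m=j+q$, the matrix $Z$ is symmetric of order $m$, $l=t-\kappa-Kj$, and $y$ holds the remaining coordinates. This is a matrix version of the twisted densities of Haario et al. (1999), and its cubic term $u^\top Zu$ is Perazzo's cubic when $m=2$. Every entry of $Z$ is non-elliptical, but a given classification problem uses only the products of $Z$ with $K-1$ vectors.

For fixed $K$, we have $\psi_K(t)\sim t^2/(2K^2)$. By Theorem 1, noise with $e(f)=p$ needs at least $\{1+o(1)\}K\sqrt{2p}$ directions. By Theorem 2, this is attained along the dimensions $p=\psi_K(t)$.

## 6 Discussion

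Among analytic location models, the EDA model is exactly the class in which $K-1$ directions retain the lowest balanced rate. A bounded number of extra directions allows only a bounded number of non-elliptical coordinates.

The balanced rate is essential to this question when tails are heavy. Suppose that two classes have unequal priors and that $f_1(x)/f_2(x)\to1$ as $\|x\|\to\infty$. The rule minimizing the overall error assigns a bounded region to the minority class. If that region has positive volume, no proper projection preserves it.

Our proof uses analyticity, and it does not cover the boundary case $d_K(f)=p-1$. It also concerns exact optimality over all configurations of centres. Versions for approximately lossless projections, or for sparse configurations only, remain open.

## Supplementary Materials

Under (A), $f$ cannot be constant on an unbounded set. By analyticity, it cannot be constant on a line segment either. We use both facts repeatedly.

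The proof of Theorem 1 constructs the link on a small ball (S.2), bounds the number of non-quadratic coordinates there (S.3), and extends the representation to $\mathbb R^p$ (S.4).

### S.1 Normals of decision boundaries

**Lemma 1:** Let $\mathcal S$ be a dimension-reduction subspace. If $f_k(x)=f_l(x)$ and all other class densities are smaller at $x$, then $\nabla f_k(x)-\nabla f_l(x)\in\mathcal S$.

*Proof.* Otherwise $\partial_v(f_k-f_l)(x)>0$ for some $v\perp\mathcal S$. Fix a small $\tau>0$. For all $x'$ near $x$, class $k$ has the unique largest density at $x'+\tau v$, and class $l$ has it at $x'-\tau v$. A rule based on $\mathcal S$ gives these two points the same label, so it is not optimal. ∎

We will apply Lemma 1 at finitely many points, sometimes with fewer than $K$ centres specified. The other centres are then placed so far away that their densities are smaller at those points.

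**Lemma 2:** For vectors $\delta_1,\dots,\delta_n$ with $1\le n\le q$, put
$$F_k=\{x:\partial_{\delta_k}f(x)=0,\ \partial_{\delta_l}f(x)<0\text{ for all }l\ne k\}.$$
The vectors $\nabla^2f(x)\delta_k$, with $k\le n$ and $x\in F_k$, span a space of dimension at most $d_K(f)$.

*Proof.* Choose a basis $\nabla^2f(x_i)\delta_{k_i}$ of the span, and use the centres $0,-\tau\delta_1,\dots,-\tau\delta_n$. The function $\{f(x+\tau\delta_k)-f(x)\}/\tau$ extends smoothly to $\tau=0$, with value $\partial_{\delta_k}f(x)$. For $k=k_i$, the implicit function theorem gives a zero $x_i(\tau)\to x_i$ of this function. For small $\tau>0$, Lemma 1 applies at each $x_i(\tau)$. The gradients at these points converge to the chosen basis, so they are linearly independent. ∎

### S.2 Construction of the link

**Lemma 3:** Let $\phi$ be a positive smooth function on a Euclidean space of dimension at least two, tending to zero at infinity. Suppose that $\nabla\phi(v)=c(v)(b+Mv)$ for a scalar function $c$. Then $M$ is symmetric and definite.

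*Proof.* It suffices to treat each two-dimensional subspace, so assume that the space is $\mathbb R^2$. Let $J$ be rotation by a right angle. The function $\phi$ is constant along solutions of $\dot v=J(b+Mv)$, so these solutions are bounded. Taking differences shows that $\exp(\tau JM)$ is bounded over $\tau\in\mathbb R$. Hence either $M=0$ or $JM$ has nonzero, purely imaginary eigenvalues. If $M=0$, then $\phi$ is constant on a line, which is impossible. Thus $\operatorname{tr}(JM)=0$ and $\det M>0$, as claimed. ∎

**Lemma 4:** Under the conditions of Theorem 1, there are a ball $B$ and a function $H=\Gamma\circ f$ on $B$, with $\Gamma$ analytic and $\nabla H\ne0$, having the following property. For all $\Delta=(\delta_1,\dots,\delta_q)$ in a nonempty open set, the subspace
$$U_\Delta=\{v:\partial_{\delta_k}\partial_vH\equiv0\text{ on }B\text{ for all }k\}$$
has codimension at most $d_K(f)$, and $\partial_v^2H\not\equiv0$ for every nonzero $v\in U_\Delta$.

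*Proof. Step 1: affine subspaces inside the limiting boundaries.* By Sard's theorem, $f$ has a nonempty compact regular level set. Let $x_*$ be a point of it farthest from the origin. The second-order condition for this constrained maximum shows that, at $x_*$ and hence nearby,
$$\nabla f(x)\ne0,\qquad \nabla^2f(x)\text{ is definite on }\nabla f(x)^\perp. \tag{4}$$
Put $\Phi(x,\delta)=\partial_\delta f(x)$, and choose a nonzero $\delta_*\perp\nabla f(x_*)$. By the implicit function theorem, there are a neighbourhood $\Omega$ of $x_*$ on which (4) holds and a ball $D\not\ni0$ about $\delta_*$ with the following property. For $\delta\in D$, the set
$$C_\delta=\{x\in\Omega:\Phi(x,\delta)=0\}$$
is a graph over a fixed $(p-1)$-dimensional ball, and the graphing function is jointly analytic in its argument and $\delta$.

The hypersurface $C_\delta$ has normals $\nabla^2f(x)\delta\neq0$. Let $N_\delta$ be their span. By analyticity, the normals on any nonempty open piece of $C_\delta$ already span $N_\delta$. We also have
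$$\partial_\epsilon f=0\text{ on a nonempty open piece of }C_\delta\quad\Longrightarrow\quad\epsilon\in\mathbb R\delta. \tag{5}$$
Indeed, at a point of such a piece, $\nabla^2f\,\epsilon=\alpha\nabla^2f\,\delta$ for some $\alpha$, and $\epsilon-\alpha\delta\perp\nabla f$. Then (4) gives $\epsilon=\alpha\delta$.

Lemma 2 gives $\dim N_\delta\le p-2$. Replace $D$ by a smaller ball on which this dimension is maximal and $N_\delta$ has a basis of normals depending analytically on $\delta$. Then $L_\delta=N_\delta^\perp$ has dimension at least two, and the orthogonal projection $P_\delta$ onto it is analytic in $\delta$. Let $\dot P_\epsilon$ denote the derivative of $P_\delta$ in direction $\epsilon$.

Each $v\in L_\delta$ is everywhere tangent to $C_\delta$. Thus $\Phi(x+\tau v,\delta)=0$ for $x\in C_\delta$ and small $\tau$, and hence for all $\tau$.

*Step 2: the gradient along these subspaces.* Let $I=\{(x,\delta):\delta\in D,\ x\in C_\delta\}$. For fixed $w$, the function $\Phi(x+P_\delta w,\delta)$ vanishes on the hypersurface $I$. Its differential at $z=(x,\delta)\in I$ is therefore a multiple of $d\Phi$. Take $w=v\in L_\delta$ and call the multiplier $c_z(v)$. Comparing the derivatives in $x$, and then those in $\delta$, gives
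$$\nabla^2f(x+v)\delta=c_z(v)\nabla^2f(x)\delta, \tag{6}$$
$$\nabla f(x+v)=c_z(v)\{\nabla f(x)+M_zv\}. \tag{7}$$
Here the matrix $M_z$ is defined by $\epsilon^\top M_zw=-\delta^\top\nabla^2f(x)\dot P_\epsilon w$. Both $M_z$ and $c_z(v)$ are analytic, and $c_z(0)=1$.

By Lemma 3, the bilinear form of $M_z$ is symmetric and definite on $L_\delta$. Put
$$Q_z(v)=v^\top\nabla f(x)+\tfrac12v^\top M_zv .$$
On $L_\delta$, the differential of $f(x+\cdot)$ is then $c_z\,dQ_z$.

*Step 3: a common link.* Since $f$ is not constant on a segment, there is $z_0=(x_0,\delta_0)\in I$ with $P_{\delta_0}\nabla f(x_0)\ne0$. The implicit function theorem gives functions $\Gamma_z$ on a fixed interval about $f(x_0)$, jointly analytic in $z$ and their argument, with $\Gamma_z'>0$ and
$$\Gamma_z\{f(x+v)\}=Q_z(v),\qquad \Gamma_z'\{f(x+v)\}\,c_z(v)=1. \tag{8}$$
These identities hold for all $z\in I$ near $z_0$ and all small $v\in L_\delta$.

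Let $z$ move along a curve in $I$, with dots denoting derivatives along the curve. Put $v=P_\delta w$ in the first identity of (8), differentiate with $w$ fixed, and then take $w=v\in L_\delta$. By (7) and (8), the left side becomes
$$\dot\Gamma\{f(x+v)\}+\{\nabla f(x)+M_zv\}^\top(\dot x+\dot Pv).$$
The right side is a polynomial of degree at most two in $v$. Hence $\dot\Gamma\{f(x+v)\}$ is also such a polynomial, and it is locally a function of $Q_z$.

Choose affine coordinates on $L_\delta$ in which $Q_z=\pm\|\cdot\|^2+\text{constant}$. The polynomial is annihilated by all infinitesimal rotations. Because $\dim L_\delta\ge2$, it equals $\alpha Q_z+\beta$. Thus $\dot\Gamma=\alpha\Gamma_z+\beta$, so the derivative of $\log\Gamma_z'$ along the curve does not depend on the argument of $\Gamma_z$. Integrating along curves shows that every $\Gamma_z$ with $z$ near $z_0$ is an affine function of $\Gamma=\Gamma_{z_0}$.

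Define $H=\Gamma\circ f$ on a small ball $B\subset\Omega$ about $x_0$. Wherever $\partial_\delta f=0$, we have $\nabla^2H\,\delta=\Gamma'(f)\nabla^2f\,\delta$. Equations (6) and (8) now give, for $z$ near $z_0$ and small nonzero $v\in L_\delta$,
$$\nabla^2H(x+v)\delta=\nabla^2H(x)\delta,\qquad \partial_v^2H(x)\ne0. \tag{9}$$

*Step 4: leaving the boundary.* We show that $\Psi(x,\delta)=P_\delta\nabla^2H(x)\delta$ vanishes identically on $B\times D$. It vanishes on $I$ by the definition of $N_\delta$. Near $z_0$, its $x$-derivatives also vanish on $I$, by (9) and the symmetry of third derivatives.

If $\Psi\not\equiv0$, it follows that $\Psi=\Phi^kA$ near $z_0$, where $k\ge2$ and the analytic vector function $A$ is not identically zero on $I$. Fix $(x_1,\delta)\in I$ with $v=A(x_1,\delta)\ne0$. By continuity, $v\in L_\delta$.

Differentiating $P_\delta^2=P_\delta$ shows that the linear map $\epsilon\mapsto\dot P_\epsilon v$ takes values in $N_\delta$. Its kernel has dimension at least two, so it contains some $\epsilon\notin\mathbb R\delta$. Consider $v^\top\Psi$ and its derivative with respect to $\delta$ in direction $\epsilon$. As functions of $x$, they give
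$$\partial_v\partial_\delta H=\Phi^k\,v^\top A,\qquad
\partial_v\partial_\epsilon H=k\Phi^{k-1}(\partial_\epsilon f)\,v^\top A+\Phi^kA_1,$$
with $A_1$ analytic. Apply $\partial_\epsilon$ to the first identity and $\partial_\delta$ to the second, both acting on $x$. Equate the results, divide by $\Phi^{k-2}$ and restrict to $C_\delta$. This yields
$$k(k-1)\,(\partial_\delta^2f)\,(\partial_\epsilon f)\,v^\top A=0 .$$
Near $x_1$, both $\partial_\delta^2f$ and $v^\top A$ are nonzero, which contradicts (5). So $\Psi\equiv0$.

Consequently, for $\delta$ near $\delta_0$,
$$L_\delta=\{v:\partial_\delta\partial_vH\equiv0\text{ on }B\}. \tag{10}$$
The inclusion from right to left holds because the normals on $C_\delta\cap B$ span $N_\delta$.

*Step 5: several classes.* By (5), the gradients of $f$ on $C_{\delta_0}$ span $\delta_0^\perp$. Since $q\le p-1$, we can choose $x_1,\dots,x_q\in C_{\delta_0}$ with independent gradients. Choose $\gamma_l$ so that $\gamma_l^\top\nabla f(x_k)$ is $0$ for $k=l$ and $-1$ otherwise.

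For $\delta_l=\delta_0+\tau\gamma_l$ with small $\tau>0$, the point $x_k$ lies in the set $F_k$ of Lemma 2. For every nearby tuple $\Delta$, each $F_k$ therefore contains a nonempty open piece of $C_{\delta_k}$. Lemma 2 gives $\dim\sum_kN_{\delta_k}\le d_K(f)$. By (10), $U_\Delta=\bigcap_kL_{\delta_k}$, which proves the codimension bound. The last assertion follows from (9). ∎

### S.3 A bound for trilinear forms

Let $\mathcal T$ be a linear space of symmetric trilinear forms on $\mathbb R^p$. For $\Delta=(\delta_1,\dots,\delta_q)$, put
$$V_\Delta=\{v:T(\delta_k,v,\cdot)=0\text{ for all }k\text{ and }T\in\mathcal T\},\qquad
V_*=\{v:T(v,\cdot,\cdot)=0\text{ for all }T\in\mathcal T\}.$$

**Lemma 5:** Suppose that $\Delta$ minimizes $\dim V_\Delta$, and let $\rho=\operatorname{codim}V_\Delta$. Then $T(v,v,\cdot)=0$ for all $v\in V_\Delta$ and $T\in\mathcal T$, and $\operatorname{codim}V_*\le\psi_K(\rho)$.

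For one form and $q=1$, the number $\rho$ is the generic Hessian rank of a cubic. We need whole spaces of forms and arbitrary $q$. The proof uses two classical devices: the orthogonality of kernels in a system of quadrics (Gondim and Russo, 2015, Lemma 2.11), and perturbation at a vector of maximal rank (as in Brešar and Šemrl, 1999).

*Proof.* Write $V=V_\Delta$ and fix any $\epsilon\in\mathbb R^p$. For small $\tau\in\mathbb R^q$, let $\Delta(\tau)=(\delta_k+\tau_k\epsilon)_k$. The spaces $V_{\Delta(\tau)}$ have constant dimension and vary analytically. Let $v(\tau)$ be the projection of $v\in V$ onto $V_{\Delta(\tau)}$, and let $W\supseteq V$ be the span of all these vectors. For every $T\in\mathcal T$,
$$T(\delta_k,v(\tau),\cdot)=-\tau_kT(\epsilon,v(\tau),\cdot). \tag{11}$$
Applying (11) to both $v(\tau)$ and $v'(\tau')$ gives $(\tau_k-\tau_k')T(\epsilon,v(\tau),v'(\tau'))=0$. By continuity and (11),
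$$T(\epsilon,W,W)=T(\delta_k,W,W)=0. \tag{12}$$
As $\epsilon$ is arbitrary, the first assertion follows.

Let $v_a$ and $v_{ab}$, for $a\le b$, be the coefficients of $\tau_a$ and $\tau_a\tau_b$ in $v(\tau)$. They lie in $W$. Using (11) twice gives $T(\delta_k,\delta_l,v(\tau))=\tau_k\tau_lT(\epsilon,\epsilon,v(\tau))$. Comparing coefficients, we find
$$T(\delta_k,v_a,\cdot)=-1_{\{k=a\}}T(\epsilon,v,\cdot), \tag{13}$$
$$T(\delta_k,\delta_l,v_a)=0,\qquad T(\delta_k,\delta_l,v_{ab})=1_{\{(k,l)=(a,b)\}}T(\epsilon,\epsilon,v)\quad(k\le l). \tag{14}$$

*A filtration.* We may assume that $V\ne V_*$. Choose $T_1,\dots,T_n\in\mathcal T$ so that the spaces $V_0=V$ and $V_i=\{v\in V_{i-1}:T_i(v,\cdot,\cdot)=0\}$ decrease strictly to $V_n=V_*$. The nonzero spaces of symmetric matrices $\mathcal Q_i=\{T_i(v,\cdot,\cdot):v\in V_{i-1}\}$ satisfy $\sum_i\dim\mathcal Q_i=\dim(V/V_*)$.

Now choose $\epsilon$ generic, so that each $j_i=\dim\mathcal Q_i\epsilon$ is maximal and each $\mathcal Q_i$ contains a matrix $Q$ with $\epsilon^\top Q\epsilon\ne0$.

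Suppose that $Q\in\mathcal Q_i$ and $Q\epsilon=0$. Then $Qx\in\mathcal Q_i\epsilon$ for every $x$. Otherwise, since $Q(\epsilon+sx)=sQx$, the dimension of $\mathcal Q_i(\epsilon+sx)$ would exceed $j_i$ for small $s\ne0$. The range of $Q$ thus lies in $\mathcal Q_i\epsilon\cap\epsilon^\perp$, which has dimension $j_i-1$. Such symmetric matrices form a space of dimension at most $\binom{j_i}2$. Hence $\dim\mathcal Q_i\le j_i+\binom{j_i}2$, and
$$\dim(V/V_*)\le\sum_i\binom{j_i+1}2. \tag{15}$$

*The dimension of $W/V$.* The forms $T_1,\dots,T_{i-1}$ vanish when one argument lies in $V_{i-1}$. Therefore the map $v\mapsto(T_i(\epsilon,v,\cdot))_i$ on $V$ has rank at least $\sum_ij_i$, and the map $v\mapsto(T_i(\epsilon,\epsilon,v))_i$ is onto $\mathbb R^n$.

By (13), the vectors $v_a$ span at least $q\sum_ij_i$ dimensions modulo $V$. By (14), the $n\binom{q+1}2$ functionals $T_i(\delta_k,\delta_l,\cdot)$, $k\le l$, are independent on $W$, and they vanish on $V$ and on all $v_a$. Thus
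$$\dim(W/V)\ge q\sum_ij_i+n\binom{q+1}2 .$$

*The codimension of $W$.* Take $v\in V$ with $T_1(\epsilon,\epsilon,v)\ne0$. If $w=\sum_kc_k\delta_k$ lies in $W$, then (12) and (14) give $0=T_1(\delta_l,w,v_{ll})=c_lT_1(\epsilon,\epsilon,v)$. So the $\delta_k$ are independent modulo $W$. The space $\mathcal Q_i\epsilon$ is orthogonal to $W$ and to every $\delta_k$. Hence $\operatorname{codim}W\ge q+j_*$, where $j_*=\max_ij_i$.

*Conclusion.* Let $\sum'$ omit one index at which $j_i=j_*$. Adding the last two bounds, and using $q\ge K/2$ and $q\ge1$, gives
$$\rho\ge\kappa+Kj_*+{\sum}'(qj_i+qK/2)\ge\kappa+K(j_*+b),\qquad b={\sum}'\lceil j_i/2\rceil .$$
Thus $j_K(\rho)\ge j_*+b$. Finally,
$$\sum_i\binom{j_i+1}2\le\binom{j_*+1}2+(j_*+1)b\le\binom{j_*+b+1}2 ,$$
and (15) completes the proof. ∎

### S.4 From a ball to the whole space

**Lemma 6:** Let $H$ be as in Lemma 4, and let $V_*=\{v:\partial_vH\text{ is affine on }B\}$. Then $e(f)\le\operatorname{codim}V_*$.

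*Proof.* We may assume that $V_*\ne\{0\}$.

*Extending $H$.* Take linear coordinates $(s,w)\in\mathbb R\times\mathbb R^{p-1}$ with the $s$-direction in $V_*$. Locally, $H=Q(s,w)+h_0(w)$, with $Q$ a polynomial of degree at most two. Since $\nabla f$ and $\nabla H$ are parallel, the globally analytic function
$$\Xi=(\partial_sQ)\nabla_wf-(\partial_sf)\nabla_wQ$$
equals $(\partial_sf)\nabla h_0$ locally. Hence $\Xi(s,w)\,\partial_sf(s',w)=\Xi(s',w)\,\partial_sf(s,w)$ everywhere.

For each $w$, some $s$ has $\partial_sf(s,w)\ne0$. The ratio $\Xi/\partial_sf$ therefore defines an analytic vector field on $\mathbb R^{p-1}$ that extends $\nabla h_0$. It is curl-free by analyticity. So $h_0$, and with it $H$, extends analytically to the whole space. The gradients of $f$ and $H$ remain linearly dependent, and $\partial_vH$ remains affine for $v\in V_*$.

*Completing the square.* Suppose that the constant $\partial_v^2H$ is zero for some nonzero $v\in V_*$. In coordinates with $s$ along $v$, we have $H=s\ell(w)+h_0(w)$, with $\ell$ affine. If $\ell\equiv0$, then $f$ is constant on a segment. Otherwise $f$ is constant on the unbounded graph $s=-h_0/\ell$ over a component of $\{\ell\ne0\}$. Both are impossible.

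Thus $v\mapsto\partial_v^2H$ is definite on $V_*$. After changing the sign of $H$ if necessary, we obtain affine coordinates in which $H=\|y\|^2+h(u)$ and $\dim y=\dim V_*$.

*A global link.* Write $H=s^2+h_1(w)$ with $s=y_1$. On each half-space $\pm s>0$, use $(\sigma,w)=(H,w)$ as coordinates. There $f=\phi_\pm(\sigma,w)$ for $\sigma>h_1(w)$, and $\nabla_w\phi_\pm=0$.

The functions $\phi_\pm(\cdot,w)$ and $\phi_\pm(\cdot,w')$ agree once $\sigma$ exceeds the maximum of $h_1$ on the segment from $w$ to $w'$. By analyticity, they agree wherever both are defined. So $f=g_\pm(H)$ on the two half-spaces, with $g_\pm$ analytic on $(\inf H,\infty)$.

The function $h_1$ is not constant, since $f$ tends to zero at infinity. Near a point with $s=0$ and $\nabla h_1\ne0$, the density is a function of $H$. Hence $g_+=g_-=g$, and by continuity $f=g(H)$ everywhere.

*Monotonicity.* Suppose that $g'$ changes sign at $\sigma_0>\inf H$. Near $\sigma_0$, write $g-g(\sigma_0)=\pm\gamma^{2l}$, with $\gamma$ analytic and $\gamma(\sigma_0)=0\ne\gamma'(\sigma_0)$. Put $G=\gamma\circ H$.

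The hypersurface $\{H=\sigma_0,\ s>0\}$ contains no segment, because $f$ is constant on it. Its normals therefore span $\mathbb R^p$. Choose points $x_1,\dots,x_p$ on it with independent normals, and let $v$ be the $s$-direction.

For small $\tau>0$, the implicit function theorem gives points $x_i(\tau)\to x_i$ at which $G(x+\tau v)=-G(x)$. This value is nonzero, because $\partial_vG\ne0$. At these points $f(x+\tau v)-f(x)$ vanishes, and its gradient is a nonzero multiple of $\nabla G(x+\tau v)+\nabla G(x)$. These $p$ gradients are independent for small $\tau$. Lemma 1 gives $d_K(f)=p$, a contradiction.

So $g$ is monotone. It is analytic, positive and tends to zero, so it is strictly decreasing. This proves (1). ∎

### S.5 Proofs for Section 4

*Proof of Theorem 1.* The inequality $t_K(f)\le e(f)$ is Proposition 1. Take $H$ from Lemma 4, and let $\mathcal T$ be spanned by its third derivatives at the points of $B$. The two definitions of $V_*$ then agree, and
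$$V_\Delta=\{v:\partial_{\delta_k}\partial_vH\text{ is constant on }B\text{ for all }k\}.$$
Both $U_\Delta$ and $V_\Delta$ are kernels of matrices that depend linearly on $\Delta$. We can therefore choose $\Delta$ in the open set of Lemma 4 so that both have their smallest possible dimensions.

The linear map $\Lambda:V_\Delta\to\mathbb R^q$, $\Lambda v=(\partial_{\delta_k}\partial_vH)_k$, has kernel $U_\Delta$. We claim that it is onto. Since $\dim U_\Delta\ge2$, there is a nonzero $v\in U_\Delta$. The function $\partial_v^2H$ is constant by Lemma 5 and nonzero by Lemma 4.

Fix $a\le q$, replace $\delta_a$ by $\delta_a+\tau v$, and let $v(\tau)$ be the projection of $v$ onto the resulting space $U_{\Delta(\tau)}$. This space varies analytically for small $\tau$. Differentiating its defining equations at $\tau=0$ gives
$$\partial_{\delta_k}\partial_{\dot v}H=-1_{\{k=a\}}\,\partial_v^2H .$$
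Thus $\dot v\in V_\Delta$, and $\Lambda\dot v$ is a nonzero multiple of $\mathbf e_a$. This proves the claim.

It follows that
$$0\le\rho=\operatorname{codim}V_\Delta=\operatorname{codim}U_\Delta-q\le t_K(f).$$
Lemmas 5 and 6 give $e(f)\le\psi_K(\rho)\le\psi_K\{t_K(f)\}$. ∎

*Proof of Corollary 1.* If either $t_K(f)=t$ or $e(f)=t$, then $t_K(f)\le t$, so $d_K(f)\le p-2$. Theorem 1 applies, and its two bounds coincide. For the last statement, note that a monotone elliptical link is bounded and strictly decreasing under (A). ∎

*Proof of Corollary 2.* Take (1) with $e=e(f)$, and let $\mathcal E$ be spanned by the gradients of the coordinates $u$. The density is invariant under orthogonal transformations of $y$, so the covariance of $(y,u)$ is $\operatorname{diag}(\sigma^2I,\Sigma_u)$. The score $(\mu_k-\mu_1)^\top\Sigma^{-1}x$ therefore equals $(y_k-y_1)^\top y/\sigma^2$ plus an affine function of $u$. The argument for Proposition 1 now applies. ∎

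### S.6 Proofs for Section 5

*Proof of Proposition 2.* Let $\ell=\log f_0$, and choose $a$ with $\ell''(a)\ne\ell''(0)$. For $\delta=\mathbf 1$, the derivative $\partial_\delta f$ vanishes at $0$ and at each $a(\mathbf e_i-\mathbf e_j)$. At these points, $\nabla^2f(x)\delta=f(x)(\ell''(x_1),\dots,\ell''(x_p))^\top$. The span of these vectors contains all $\mathbf e_i+\mathbf e_j$ with $i\ne j$, so it is $\mathbb R^p$. Apply Lemma 2. ∎

*Proof of Theorem 2.* In (2) and (3), $H$ is a nonnegative polynomial with bounded sublevel sets. The function $(1+H)^{-p}$ is integrable; for (3), use the volume-preserving substitution $Z\mapsto Z+uu^\top$. So (A) holds.

For (2), take $\delta_k=(\mathbf e_k,\mathbf 1)$, $k\le q$, so that $\partial_{\delta_k}H=2y_k+4\sum_iw_i^3$. For every $w$, some $y$ puts $(y,w)$ in $F_k$. At that point, $\nabla^2f\,\delta_k$ is a nonzero multiple of $(\mathbf e_k,6w_1^2,\dots,6w_t^2)$. These vectors span $q+t$ dimensions. Lemma 2 and Proposition 1 give $t\le t_K(f)\le e(f)\le t$.

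For (3), the number of coordinates other than $y$ is $m+\binom{m+1}2+l=\psi_K(t)$. The polynomial $H$ is the sum of a quadratic form, the term $-2u^\top Zu$, and a function of $(u,w)$. Translate so that $\mu_1=0$, and let $u_k$ be the $u$-component of $\mu_k$. Then $H(x-\mu_k)-H(x)$ depends only on $u$, $w$, $Zu_k$ and one further linear form.

The map $Z\mapsto(Zu_2,\dots,Zu_K)$ vanishes on symmetric matrices whose range is orthogonal to all the $u_k$. Its kernel thus has dimension at least $\binom{j+1}2$, and
$$d_K(f)\le q+\psi_K(t)-\binom{j+1}2=q+t .$$

It remains to prove $e(f)\ge\psi_K(t)$. Theorem 1 and the strict monotonicity of $\psi_K$ will then force $t_K(f)=t$.

Consider any representation (1), with argument $\tilde H=\|\tilde y\|^2+\tilde h(\tilde u)$ and $\dim\tilde y\ge1$. Then $H=\varphi(\tilde H)$ for a strictly increasing $\varphi$. Let $v$ be a nonzero direction along which $\tilde u$ is constant. After rotating $\tilde y$ and scaling $v$, we have $\tilde H=s^2+a$ on each line parallel to $v$, where $s=\tilde y_1$ and $a$ depends on the line. On such a line, $H$ is an even polynomial in $s$ of degree at most four. So $\varphi$ is a polynomial of degree at most two on each $[a,\infty)$, and hence on the whole range of $\tilde H$.

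Suppose that its degree is two. The identity $\partial_v^2H=4s^2\varphi''+2\varphi'(\tilde H)$ shows that $\tilde H$ is a polynomial of degree at most two. Its sublevel sets are bounded, so its quadratic part is positive definite. Then $H$ has degree four on every line. This is false for lines on which only $Z$ varies.

Thus $\varphi$ is affine, and so is $\partial_vH$. The vanishing of the cubic terms of $\partial_vH$ forces the $u$- and $w$-components of $v$ to be zero. The vanishing of its quadratic terms then forces the $Z$-component to be zero. Hence $\dim\tilde y\le\dim y$, and $e(f)=\psi_K(t)$. ∎
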